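\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\numberwithin{equation}{section}
\def\tr{{\rm tr}}
\def\diag{{\rm diag}}
\def\KL{{\rm KL}}
\def\cK{\mathcal{K}}
\def\cI{\mathcal{I}}
\def\cJ{\mathcal{J}}

\begin{document}

\begin{center}
{\Large\bf When Global Minimizers of the Penalized\\ Block Cholesky Likelihood Are Inconsistent}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The block Cholesky method estimates an inverse covariance matrix through a nonconvex $\ell_1$-penalized likelihood, and its theory concerns the local solution found by an alternating algorithm. We show that this theory does not extend to the global solution. In a well-conditioned two-group model with $n$ observations and $O((n\log n)^{2/3})$ nonzero parameters, every global minimizer is inconsistent for every choice of tuning parameters, although the alternating algorithm is consistent. We then locate the failure up to constants, assuming bounded eigenvalues, $o(n/\log p)$ nonzero parameters and the usual tuning. If the dimension $p$ grows polynomially, global minimizers keep the usual rate up to order $(n\log n)^{2/3}$ nonzero regression coefficients. With $s$ coefficients beyond this point and large enough groups, their worst-case Kullback--Leibler loss has exact order $s(\log n)^{1/3}n^{-2/3}$. We also find how the threshold depends on the group sizes and, for groups of size $o(\sqrt{n/\log p})$, the threshold for all local minima to be consistent.
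\end{abstract}

\section{Introduction}

Many data sets consist of groups of variables that are ordered in time or by production stage, with no order inside a group. For such data, Kang, Lian and Deng (2023) proposed the block Cholesky decomposition (BCD) $\Omega=T'D^{-1}T$ of the $p\times p$ inverse covariance matrix. Here $T$ holds the coefficients from regressing each group on the earlier ones, and $D$ holds the residual covariances. Both factors are estimated from a Gaussian likelihood with $\ell_1$ penalties. A single group gives the Graphical lasso (Glasso), and groups of size one give the modified Cholesky decomposition (MCD). Each block of the objective is the multivariate regression criterion of Rothman, Levina and Zhu (2010).

This objective is not jointly convex. The high-dimensional guarantees that we know of for it are of two kinds. The first kind gives rates for a local solution near the truth (Yin and Li, 2011). The second kind follows the iterates of an algorithm from a suitable starting point (Lin et al., 2016). The theory of Kang, Lian and Deng (2023) is of the second kind. Let $s_T$ and $s_D$ count the nonzero off-diagonal entries of $T$ and $D^{-1}$. Under bounded eigenvalues, their bound on the squared Frobenius error is at most of order $(s_T+s_D+p)\log p/n$. The lack of a guarantee of global optimality is the first open issue in their discussion. It is natural to hope that their algorithm finds the global minimizer, or at least that the global minimizer obeys the same bound.

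In this work we show that both hopes fail. We construct a model with two groups, eigenvalues arbitrarily close to one, and $s_T+s_D+p=O((n\log n)^{2/3})$. In this model the algorithm has squared error $O(n^{-1/3}\log^{5/3}n)$. However, with probability tending to one, all global minimizers for all tuning parameters stay a fixed distance from the truth. Thus solving the optimization problem exactly destroys consistency, and no rule for choosing the tuning parameters restores it.

We also determine how far the theory can be extended. Assume bounded eigenvalues, $(s_T+s_D+p)\log p=o(n)$, and tuning parameters that are large constant multiples of $\sqrt{\log p/n}$. Let group $j$ have $p_j$ variables and $s_{T_j}$ nonzero regression coefficients, and put $a_j=\min(p_j,\sqrt{s_{T_j}})$. The usual rate holds under the following requirements on each group with $s_{T_j}>0$.
\begin{center}
\begin{tabular}{ll}
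\hline
Solution & Further requirement\\ \hline
Iterates of the alternating algorithm & none\\
Every global minimizer & $n\ge C s_{T_j}a_j\log p/\log^2(1+a_j)$\\
Every local minimizer, if $p_j^2\log p=o(n)$ for $j\ge2$ & $n\ge C s_{T_j}a_j\log p$\\ \hline
\end{tabular}
\end{center}
Examples show that the last two lines are optimal up to the constant. The first line is known in substance. To our knowledge the other two lines and the examples are new.

Section 2 describes the estimator and the construction. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

\section{The Proposed Construction}

For a matrix $U$, let $\varphi_1(U)\ge\varphi_2(U)\ge\cdots$ be its singular values. We write $\|U\|$, $\|U\|_F$ and $\|U\|_*$ for the spectral, Frobenius and nuclear norms, and $\langle U,V\rangle=\tr(U'V)$. The norms $\|U\|_1$ and $\|U\|_\infty$ are entrywise, and $\|U\|_1^-=\sum_{i\ne k}|U_{ik}|$.

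\subsection{Block Cholesky Estimation}

We observe $n$ independent copies of $X\sim\mathcal N_p(0,\Omega_0^{-1})$. The coordinates form known ordered groups $X^{(1)},\ldots,X^{(M)}$ of sizes $p_1,\ldots,p_M$. Let $Z^{(j)}$ collect the groups before the $j$th. Then
\[
X^{(j)}=A_{j0}Z^{(j)}+\epsilon_j,\qquad \epsilon_j\sim\mathcal N(0,D_{j0})\ \text{ independent of } Z^{(j)},
\]
where the regression term is absent for $j=1$. This gives $\Omega_0=T_0'D_0^{-1}T_0$, where $T_0$ has $j$th block row $(-A_{j0},I,0)$ and $D_0=\diag(D_{10},\ldots,D_{M0})$. Let $s_{T_j}$ count the nonzero entries of $A_{j0}$, and let $s_{D_j}$ count the nonzero off-diagonal entries of $D_{j0}^{-1}$. Their sums over $j$ are $s_T$ and $s_D$.

Let $S_j(A)$ be the sample second moment matrix of $X^{(j)}-AZ^{(j)}$. The BCD objective is $\sum_j\ell_j(A_j,\Theta_j)$, where $\Theta_j=D_j^{-1}$ is positive definite and
\begin{equation}\label{obj}
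\ell_j(A,\Theta)=-\log|\Theta|+\tr[\Theta S_j(A)]+\lambda_1\|A\|_1+\lambda_2\|\Theta\|_1^- .
\end{equation}
Any choice of the factors gives an estimate $\hat\Omega=\hat T'\hat D^{-1}\hat T$. Besides the Frobenius loss we use the Kullback--Leibler loss, without normalization by $p$:
\[
\KL(\hat\Omega)=\tr(\Omega_0^{-1}\hat\Omega)-\log|\Omega_0^{-1}\hat\Omega|-p .
\]
The \emph{alternating algorithm} is Algorithm 1 of Kang, Lian and Deng (2023). It starts from $\Theta=I$ and minimizes \eqref{obj} over $A$ and over $\Theta$ in turn. An iterate is the result of a completed round. A point is \emph{stationary} if no $\ell_j$ can be lowered by changing only one of its two arguments. Since $\ell_j$ is convex in each argument, every local minimizer is stationary.

\subsection{A Low-Rank Shift of the Coefficients}

Let $b=3^k$ and $1\le a<b$. Define an $a\times b$ matrix $B$ by
\[
B_{xy}=2\cos(2\pi\,x\cdot y/3),
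\]
where $x$ runs over $a$ distinct nonzero vectors of $\mathbb F_3^k$ and $y$ runs over all of $\mathbb F_3^k$. This is the sum of two matrices of characters, each with orthogonal rows of length $\sqrt b$. In every row of $B$, one third of the entries equal $2$ and the rest equal $-1$. With $J$ the $a\times b$ matrix of ones, we therefore have
\begin{equation}\label{B}
\|B\|\le2\sqrt b,\qquad \|B\|_1=\tfrac43ab,\qquad \|B+J\|_1=ab .
\end{equation}
The rows have mean $0$ but median $-1$, so a shift of rank one removes a quarter of the $\ell_1$ norm.

Fix any $\theta>1$, and fix $\gamma\in(0,1/2]$ with $(1+2\gamma)^3<\theta$.

\medskip\noindent
\textbf{Model $\mathcal M(a,b,r)$.} Take any partition with $p_M\ge ra$ and $p-p_M\ge rb$. Let $D_0=I$ and $A_{j0}=0$ for $j<M$. Let $A_{M0}$ be $\gamma b^{-1/2}I_r\otimes B$, padded with zeros. Then $s_T=rab$ and $s_D=0$.

\medskip\noindent
\textbf{Model $\mathcal M_n^*$.} Let $b$ be the smallest power of three with $b^3\ge256\gamma^{-2}n\log n$, and let $a=b-1$. Take two groups with $p_1=b^2$ and $p_2=a+2b^2$. Let $D_{10}=I$, let $A_{20}$ have $\gamma b^{-1/2}B$ in its upper left corner and zeros elsewhere, and let
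\[
D_{20}^{-1}=\diag\Big(I_a,\ I_{b^2}\otimes\begin{pmatrix}1&\gamma\\ \gamma&1\end{pmatrix}\Big).
\]
Then $s_T+s_D+p\le7b^2=O((n\log n)^{2/3})$.

\medskip
In both models $\|T_0\|$ and $\|T_0^{-1}\|$ are at most $1+2\gamma$, and so are $\|D_0\|$ and $\|D_0^{-1}\|$. Hence the eigenvalues of $\Omega_0$ lie in $(1/\theta,\theta)$.

To see the mechanism, add $\gamma b^{-1/2}J$ to one copy of $\gamma b^{-1/2}B$. The squared error of the coefficients is then $\gamma^2a$. The residual covariance absorbs this error in a single eigenvalue, so the negative log-likelihood rises by only about $\log(1+\gamma^2a)$. The second penalty rises by at most $\lambda_2a$, while the first penalty falls by $\gamma\lambda_1a\sqrt b/3$. For $a\approx b$ and $\lambda_1\asymp\lambda_2\asymp\sqrt{\log n/n}$, the shift is profitable once $b^3$ exceeds a multiple of $n\log n$. The extra variables in $\mathcal M_n^*$ rule out an escape through a smaller $\lambda_1$ or a larger $\lambda_2$.

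\subsection{Comparison and Connection with Existing Results}

The closest positive results are those of Lin et al.\ (2016) and Kang, Lian and Deng (2023), which control alternating algorithms for \eqref{obj}. Chen and Gu (2016) analyze a gradient method with cardinality constraints in place of the penalties. These results do not compare the computed solution with distant minima of \eqref{obj}. Loh and Wainwright (2015) control all stationary points of nonconvex objectives under restricted strong convexity and a side constraint. Here the profiled likelihood grows only logarithmically along low-rank directions, and there is no side constraint.

Several failures of related estimators are known. The penalized MCD objective is unbounded below when $n<p$ (Khare et al., 2019). The likelihood of seemingly unrelated regressions can be multimodal (Drton and Richardson, 2004). The $\ell_1$ penalty can select the wrong graph in ill-conditioned models (Hein\"avaara et al., 2016). In our examples $p=o(n)$, the minimum is attained, the model is correct and well conditioned, and the failure has probability tending to one.

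The upper bounds rest on Lemma \ref{key}, which limits how much a perturbation of small effective rank can lower the $\ell_1$ norm of a sparse matrix. This question is related to matrix rigidity (Valiant, 1977), and the spectral step of the proof is in the spirit of Lokam (2001).

\section{Theoretical Properties}

Put
\[
\lambda=\sqrt{\log p/n},\qquad \eta^2=(s_T+s_D+p)\lambda^2,\qquad a_j=\min(p_j,\sqrt{s_{T_j}}).
\]
We consider sequences of models indexed by $n$ and use the following conditions.
\begin{itemize}
\item[(C1)] The eigenvalues of $\Omega_0$ lie in $[1/\theta,\theta]$ for a fixed $\theta>1$.
\item[(C2)] $p\to\infty$ and $\eta\to0$.
\item[(C3)] $\lambda_1=K_1\lambda$ and $\lambda_2=K_2\lambda$ for fixed $K_1,K_2\ge K_0$, where $K_0$ is a sufficiently large constant depending only on $\theta$.
\end{itemize}
Condition (C2) implies the consistency condition in Theorem 2 of Kang, Lian and Deng (2023). Positive constants $c,C,c_1,C_1$ depend only on $\theta,K_1,K_2$, and $c,C$ may change from line to line. We call an estimate \emph{accurate} if
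\[
\|\hat T-T_0\|_F^2+\|\hat D^{-1}-D_0^{-1}\|_F^2+\|\hat\Omega-\Omega_0\|_F^2+\KL(\hat\Omega)\le C\eta^2 .
\]

\begin{theorem}\label{alltuning}
The model $\mathcal M_n^*$ satisfies (C1) and (C2), with $\eta^2=O(n^{-1/3}\log^{5/3}n)$. With probability tending to one, the following holds simultaneously for all $\lambda_1,\lambda_2\ge0$. The BCD objective attains its minimum, and every global minimizer satisfies $\|\hat\Omega-\Omega_0\|_F>\gamma/2$.
\end{theorem}

\begin{theorem}\label{upper}
There is $c_1>0$ such that, under (C1)--(C3), the following statements hold with probability tending to one.
\begin{itemize}
\item[(a)] Every iterate of the alternating algorithm is accurate.
\item[(b)] Every global minimizer satisfies
$\KL(\hat\Omega)\le C\{s_T\lambda^{4/3}\log^{-1/3}(1/\lambda)+\eta^2\}$.
\item[(c)] If $\lambda^2s_{T_j}a_j\le c_1\log^2(1+a_j)$ for all $j$, then every global minimizer is accurate.
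\item[(d)] If $\lambda^2s_{T_j}a_j\le c_1$ for all $j$ and $\lambda\max_{j\ge2}p_j\to0$, then every stationary point is accurate.
\end{itemize}
\end{theorem}

\begin{theorem}\label{lower}
There is $C_1$ such that, in the models $\mathcal M(a,b,r)$ under (C2) and (C3), the following statements hold with probability tending to one.
\begin{itemize}
\item[(a)] If $\lambda^2a^2b\ge C_1\log^2(1+a)$, then every global minimizer satisfies
\[
\|\hat\Omega-\Omega_0\|_F^2\ge cr,\qquad \KL(\hat\Omega)\ge cr\log(1+a),\qquad \|\hat T-T_0\|_F^2\ge cra .
\]
\item[(b)] If $r=1$, $p\le2ab$ and $\lambda^2a^2b\ge C_1$, then there is a local minimizer with $\|\hat\Omega-\Omega_0\|_F^2\ge c$ and $\|\hat T-T_0\|_F^2\ge ca$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Assume (C1)--(C3) and $p\ge n^\kappa$ for a fixed $\kappa>0$, on which the constants may also depend. The following statements hold with probability tending to one.
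\begin{itemize}
\item[(a)] If $\max_js_{T_j}\le c(n\log n)^{2/3}$, then every global minimizer is accurate.
\item[(b)] Let $C(n\log n)^{2/3}\le s=o(n/\log n)$. If $s_T\le s$, then every global minimizer satisfies $\KL(\hat\Omega)\le Cs(\log n)^{1/3}n^{-2/3}$. For every partition with $\min(p_M,p-p_M)\ge s(n\log n)^{-1/3}$, there is such a model in which every global minimizer satisfies
\[
\KL(\hat\Omega)\ge\frac{cs(\log n)^{1/3}}{n^{2/3}},\quad
\|\hat\Omega-\Omega_0\|_F^2\ge\frac{cs}{(n\log n)^{2/3}},\quad
\|\hat T-T_0\|_F^2\ge\frac{cs}{(n\log n)^{1/3}} .
\]
\end{itemize}
\end{corollary}

We add three remarks. First, Theorems \ref{alltuning} and \ref{upper}(a) show that in $\mathcal M_n^*$ the algorithm stays away from every global minimizer. The coefficients in this model are not weak. The nonzero ones have order $(n\log n)^{-1/6}$, far above the noise level, and the predictors are independent. Theorem \ref{alltuning} also covers separate tuning parameters for each group, since the proof uses only $\ell_2$.

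Second, the thresholds in Theorem \ref{upper}(c) and (d) are optimal up to constants across group sizes. Given a size $q$ and a sparsity level $s\ge4$, take $a=\lfloor\min(q,\sqrt s/2)\rfloor$ and let $b$ be the largest power of three with $ab\le s$. Then $a<b$. The model $\mathcal M(a,b,1)$ with $p_M=q$ and at least $b$ earlier variables has $s_T\asymp s$ and $\lambda^2s_{T_M}a_M\asymp\lambda^2a^2b$, so Theorem \ref{lower}(a) matches (c). For (d), take two groups with $p_1=b$, $p_2=a$ and $\lambda^2a^2b$ of constant order. Then $\lambda p_2\to0$, and Theorem \ref{lower}(b) matches (d).

Third, the failure needs the block structure. For the Glasso, the MCD and all bounded group sizes, the requirements in (c) and (d) follow from (C2). Conversely, a group whose size tends to infinity arbitrarily slowly is enough for inconsistency. Indeed, let $a\to\infty$ with $a\le n^{1/4}$, let $b$ be a power of three near a large multiple of $n\log^2a/(a^2\log n)$, and let $p=a+b$ and $r=1$. Then $\eta^2\asymp\log^2a/a\to0$, and Theorem \ref{lower}(a) applies.

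\section{Discussion}

The consistency of the BCD estimator is a property of the algorithm together with the objective. A procedure that lowers the objective further, for instance by comparing several starting points, need not inherit it.

One repair is to minimize subject to $\|A_j\|\le R$ for a fixed $R\ge\theta$. Under (C1)--(C3), every constrained global minimizer is accurate, with a constant that depends on $R$. This is shown after the proof of Theorem \ref{upper}.

Some questions remain. Above the threshold our bounds match in Kullback--Leibler loss, while in Frobenius loss we prove only lower bounds. We do not know whether the restriction on the group sizes in Theorem \ref{upper}(d) is needed. The examples use the linear growth of the $\ell_1$ penalty and say nothing about bounded or adaptive penalties. Finally, the constants are not optimized, and we make no claim about how often the failure occurs at moderate sample sizes.

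\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Chen, J. and Gu, Q. (2016). High dimensional multivariate regression and precision matrix estimation via nonconvex optimization. arXiv:1606.00832.

Drton, M. and Richardson, T. S. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika} 91, 383--392.

Hein\"avaara, O., Lepp\"a-aho, J., Corander, J. and Honkela, A. (2016). On the inconsistency of $\ell_1$-penalised sparse precision matrix estimation. arXiv:1603.02532.

Kang, X., Lian, J. and Deng, X. (2023). On block Cholesky decomposition for sparse inverse covariance estimation. arXiv:2308.09256.

Khare, K., Oh, S.-Y., Rahman, S. and Rajaratnam, B. (2019). A scalable sparse Cholesky based approach for learning high-dimensional covariance matrices in ordered data. \emph{Machine Learning} 108, 2061--2086.

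Lin, J., Basu, S., Banerjee, M. and Michailidis, G. (2016). Penalized maximum likelihood estimation of multi-layered Gaussian graphical models. arXiv:1601.00736.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16, 559--616.

Lokam, S. V. (2001). Spectral methods for matrix rigidity with applications to size--depth trade-offs and communication complexity. \emph{J. Comput. System Sci.} 63, 449--473.

Rothman, A. J., Levina, E. and Zhu, J. (2010). Sparse multivariate regression with covariance estimation. \emph{J. Comput. Graph. Statist.} 19, 947--962.

Valiant, L. G. (1977). Graph-theoretic arguments in low-level complexity. In \emph{Mathematical Foundations of Computer Science}, 162--176. Springer.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

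Yin, J. and Li, H. (2011). A sparse conditional Gaussian graphical model for analysis of genetical genomics data. \emph{Ann. Appl. Statist.} 5, 2630--2650.
\par\endgroup

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

We first fix notation and prove five lemmas. Throughout, $n$ is sufficiently large.

The objective separates over the groups, so we fix $j$ and drop it from the notation. Write $q=p_j$, $s=s_{T_j}$, $A_0=A_{j0}$, $\Theta_0=D_{j0}^{-1}$, $\Sigma={\rm Cov}(Z^{(j)})$ and $\delta=(s_{D_j}+p_j)\lambda^2$. Both $\delta$ and $s\lambda^2$ are at most $\eta^2$, so the $o(1)$ terms below are uniform in $j$. Principal submatrices and Schur complements of $\Omega_0^{-1}$ inherit its eigenvalue bounds. Hence $\Sigma$ and $\Theta_0$ have eigenvalues in $[1/\theta,\theta]$. The identity $T_0\Omega_0^{-1}T_0'=D_0$ gives $\|A_0\|\le\|T_0\|\le\theta$.

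For a candidate $(A,\Theta)$ put $\Delta=A-A_0$ and $H=\Theta-\Theta_0$. For $j=1$, terms involving $\Delta$ are zero. Let $Z$ and $E$ be the data matrices of $Z^{(j)}$ and $\epsilon_j$, and set
\[
\hat\Sigma=Z'Z/n,\qquad W=E'Z/n,\qquad V=E'E/n-\Theta_0^{-1}.
\]
Then $S(A)=\Theta_0^{-1}+V-W\Delta'-\Delta W'+\Delta\hat\Sigma\Delta'$. The loss $\KL$ is the sum over the groups of
\[
\cK=\cK_0+\tr(\Theta\Delta\Sigma\Delta'),\qquad \cK_0=\tr(\Theta_0^{-1}\Theta)-\log|\Theta_0^{-1}\Theta|-q .
\]
Direct expansion gives
\begin{align}\label{expand}
\ell(A,\Theta)-\ell(A_0,\Theta_0)={}&\cK+\tr[\Theta\Delta(\hat\Sigma-\Sigma)\Delta']+\langle H,V\rangle-2\langle\Theta\Delta,W\rangle\nonumber\\
&+\lambda_1(\|A\|_1-\|A_0\|_1)+\lambda_2(\|\Theta\|_1^--\|\Theta_0\|_1^-).
\end{align}
At a stationary point there are subgradients $G$ of $\|\cdot\|_1$ at $A$ and $\Gamma$ of $\|\cdot\|_1^-$ at $\Theta$ with
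\begin{equation}\label{kkt}
2\Theta(\Delta\hat\Sigma-W)+\lambda_1G=0,\qquad \Theta^{-1}=S(A)+\lambda_2\Gamma .
\end{equation}

Define the effective rank of $\Delta$ at scale $t>0$ and its overlap with $A_0$ by
\[
\rho_t=\sum_i\min\{1,\varphi_i^2(\Delta)/t^2\},\qquad \mu=\sum_{i,k}\min\{(A_0)_{ik}^2,\Delta_{ik}^2\}.
\]
The inequality $|x+y|\ge|x|+|y|-2\min(|x|,|y|)$ and Cauchy--Schwarz give
\begin{equation}\label{pen}
\|A\|_1-\|A_0\|_1\ge\|\Delta\|_1-2\sqrt{s\mu}.
\end{equation}
Let $\Pi(\Delta)$ be $\Delta$ with its singular values truncated at one. This is the Frobenius projection onto the spectral unit ball, so $\Pi$ is odd and $1$-Lipschitz in the Frobenius norm. Also $\|\Pi(\Delta)\|_F^2=\rho_1$, and $\Delta-\Pi(\Delta)=\Delta Q$ for a matrix $Q$ with $\|Q\|\le1$ and rank at most $\rho_1$.

\begin{lemma}\label{key}
Suppose that the rows and the columns of $A_0$ have Euclidean norms at most $\alpha>0$ and $\beta>0$, respectively. Then for all $\Delta$ and $t>0$,
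\[
\mu^{3/2}\le\rho_t^{1/2}(\alpha\beta\|\Delta\|_1+t\mu).
\]
In particular, under (C1),
\begin{equation}\label{key2}
\sqrt\mu\le2t\rho_t^{1/2}+C\rho_t^{1/6}\|\Delta\|_1^{1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Put $u_i=\sum_k|\Delta_{ik}|+t\alpha/\beta$, $v_k=\sum_i|\Delta_{ik}|+t\beta/\alpha$ and $N_{ik}=\Delta_{ik}/\sqrt{u_iv_k}$. For unit vectors $x$ and $y$,
\[
|x'Ny|^2\le\Big(\sum_{i,k}|\Delta_{ik}|x_i^2/u_i\Big)\Big(\sum_{i,k}|\Delta_{ik}|y_k^2/v_k\Big)\le1,
\]
which is the Schur test. Since $\min_iu_i\cdot\min_kv_k\ge t^2$, we also have $\varphi_i(N)\le\varphi_i(\Delta)/t$. Hence $\|N\|_F^2\le\rho_t$.

Let $w_{ik}=\min\{(A_0)_{ik}^2,\Delta_{ik}^2\}$ and $Y=\alpha\beta\|\Delta\|_1+t\mu$. The row sums of $w$ are at most $\alpha^2$, and its column sums are at most $\beta^2$. Therefore
\[
\sum\frac{w_{ik}}{u_iv_k}\le\rho_t,\qquad \sum w_{ik}u_i\le\frac\alpha\beta Y,\qquad \sum w_{ik}v_k\le\frac\beta\alpha Y .
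\]
By H\"older's inequality, $\mu^3$ is at most the product of these three sums. This proves the first claim. For \eqref{key2}, take $\alpha=\beta=\theta$ and bound $Y$ by twice the larger of its two terms.
\end{proof}

\begin{lemma}\label{loss}
Under (C1), the following hold for all $(A,\Theta)$.
\begin{itemize}
\item[(i)] $\cK\ge\log(1+\|\Delta\|_F^2/\theta^2)$, and $\cK\ge\theta^{-2}\rho_t\log(1+t^2)$ for all $t>0$.
\item[(ii)] $H=H_1+H_2$ with symmetric $H_1,H_2$ such that $\|H_1\|\le\theta$, $\|H_1\|_F^2\le C\cK_0$, $H_2\succeq0$ and $\tr H_2\le C\cK_0$. In particular, $\|H\|_F\le C(\sqrt{\cK_0}+\cK_0)$.
\end{itemize}
\end{lemma}

\begin{proof}
Minimizing $\cK$ over $\Theta$ gives
\[
\cK\ge\log|I+\Theta_0^{1/2}\Delta\Sigma\Delta'\Theta_0^{1/2}|\ge\sum_i\log\{1+\varphi_i^2(\Delta)/\theta^2\}.
\]
Part (i) follows from $\prod(1+y_i)\ge1+\sum y_i$ and $\log(1+y)\ge\min(1,y/t^2)\log(1+t^2)$.

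For (ii), let $x_i>-1$ be the eigenvalues of $\Theta_0^{-1/2}H\Theta_0^{-1/2}$. Then
$\cK_0=\sum\{x_i-\log(1+x_i)\}\ge\frac14\sum\min(x_i^2,|x_i|)$.
Split the spectral decomposition into the parts with $x_i\le1$ and $x_i>1$, and multiply on both sides by $\Theta_0^{1/2}$.
\end{proof}

The next lemma collects the probability bounds. Its last part controls the noise at points arbitrarily far from the truth.

\begin{lemma}\label{event}
Under (C1) and (C2), there is $C_0=C_0(\theta)\ge1$ such that, with probability tending to one, the following hold for all groups.
\begin{itemize}
\item[(i)] $\|\hat\Sigma-\Sigma\|$, $\|W\|$ and $\|V\|$ are at most $C_0\eta$.
\item[(ii)] $\|V\|_\infty$, $\|W\|_\infty$ and $\|\Theta_0W\|_\infty$ are at most $C_0\lambda$.
\item[(iii)] $|\langle\Theta_0W,\Pi(\Delta)\rangle|\le C_0\lambda\|\Delta\|_1$ for all $\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We use standard Gaussian inequalities; see Vershynin (2018). For $p\le n$, the sample covariance matrix of $X$ is within $C\theta\sqrt{p/n}$ of $\Omega_0^{-1}$ in spectral norm with probability at least $1-2e^{-p}$. Each vector $(\epsilon_j,Z^{(j)})$ is the image of $X$ under a linear map of norm at most $1+\theta$. This gives (i).

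Each of the at most $3p^2$ entries in (ii) is a centered average of $n$ independent products of two jointly normal variables with variances at most $\theta$. By Bernstein's inequality, its absolute value exceeds $x\le1$ with probability at most $2e^{-cnx^2}$. A union bound gives (ii).

For (iii), condition on a value of $Z$ with $\|\hat\Sigma\|\le2\theta$. Then $\langle\Theta_0W,U\rangle$ is centered normal with variance $\tr(\Theta_0U\hat\Sigma U')/n\le\sigma^2\|U\|_F^2$, where $\sigma^2=2\theta^2/n$. Let $\Xi$ have independent standard normal entries. Since $\Pi$ is $1$-Lipschitz, the increments of $\Delta\mapsto\langle\Theta_0W,\Pi(\Delta)\rangle$ have variances no larger than those of $\Delta\mapsto\sigma\langle\Xi,\Delta\rangle$. The Sudakov--Fernique inequality then orders the expected suprema:
\[
\mathbb E\sup_{\|\Delta\|_1\le R}\langle\Theta_0W,\Pi(\Delta)\rangle\le\sigma R\,\mathbb E\|\Xi\|_\infty\le\sigma R\sqrt{2\log(2p^2)}.
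\]
Every variable in this supremum has variance at most $\sigma^2R^2$. By Gaussian concentration, the supremum exceeds its mean by $\sigma R\sqrt{8\log p}$ with probability at most $p^{-4}$. Take a union bound over the groups and over the powers of two $R\in[1,2p^2]$. As $\Pi$ is odd, this proves (iii) for $1\le\|\Delta\|_1\le p^2$.

If $\|\Delta\|_1<1$, then $\Pi(\Delta)=\Delta$. If $\|\Delta\|_1>p^2$, then $\|\Pi(\Delta)\|_1\le p^2<\|\Delta\|_1$. In both cases (iii) follows from (ii).
\end{proof}

We set $K_0=4C_0$ and work from now on on the event of Lemma \ref{event}, which does not involve the tuning parameters. By (i), the sample covariance matrix of $(\epsilon_j,Z^{(j)})$ has eigenvalues in $[1/(2\theta),2\theta]$. Hence
\begin{equation}\label{sandwich}
\frac{I+\Delta\Delta'}{2\theta}\preceq S(A)\preceq2\theta(I+\Delta\Delta'),\qquad
\|S(A)-S(A_0)\|_F\le C(1+\|\Delta\|)\|\Delta\|_F .
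\end{equation}
In particular $\ell(A,\Theta)\ge-\log|\Theta|+\tr[\Theta(I+\Delta\Delta')]/(2\theta)$. So for all $\lambda_1,\lambda_2\ge0$ the sublevel sets of $\ell$ are compact, and the minimum is attained.

We record two further bounds under (C3). Off the support of $\Theta_0$, the second penalty dominates $|V_{ik}H_{ik}|$. The support has $s_{D_j}+q$ entries, so
\begin{equation}\label{Vbound}
\langle H,V\rangle+\lambda_2(\|\Theta\|_1^--\|\Theta_0\|_1^-)\ge-C\sqrt\delta\,\|H\|_F .
\end{equation}
The identity $\Theta\Delta=\Theta_0\Pi(\Delta)+H\Pi(\Delta)+\Theta\Delta Q$ and Lemma \ref{event} give
\begin{equation}\label{Wbound}
2|\langle\Theta\Delta,W\rangle|\le\tfrac12\lambda_1\|\Delta\|_1+C\eta\{\|H\Pi(\Delta)\|_*+\|\Theta\Delta Q\|_*\}.
\end{equation}

\begin{lemma}\label{basic}
Under (C1)--(C3), all $(A,\Theta)$ satisfy
\[
\ell(A,\Theta)-\ell(A_0,\Theta_0)\ge(1-C\eta)\cK-C\sqrt{\delta\cK}+\tfrac12\lambda_1\|\Delta\|_1-2\lambda_1\sqrt{s\mu}.
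\]
\end{lemma}

\begin{proof}
We bound the terms of \eqref{expand}. Since $\|\Theta^{1/2}\Delta\|_F^2\le\theta\cK$, the term containing $\hat\Sigma-\Sigma$ is at least $-C\eta\cK$. By Lemma \ref{loss}(ii), the right side of \eqref{Vbound} is at least $-C\sqrt{\delta\cK}-C\eta\cK$.

Lemma \ref{loss} gives $\rho_1\le C\cK$ and then
$\|H\Pi(\Delta)\|_*\le\|H_1\|_F\sqrt{\rho_1}+\tr H_2\le C\cK$.
Let $P$ be the orthogonal projection onto the range of $\Theta^{1/2}\Delta Q$. Its rank is at most $\rho_1$, so $\tr(\Theta P)\le2\theta\rho_1+\tr H_2\le C\cK$. Hence
\[
\|\Theta\Delta Q\|_*=\|\Theta^{1/2}P\,\Theta^{1/2}\Delta Q\|_*\le\{\tr(\Theta P)\}^{1/2}\|\Theta^{1/2}\Delta\|_F\le C\cK .
\]
Now \eqref{Wbound} and \eqref{pen} complete the proof.
\end{proof}

The last lemma is the usual local analysis of the two steps of the algorithm, in the manner of Lin et al.\ (2016) and Kang, Lian and Deng (2023).

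\begin{lemma}\label{local}
Under (C1)--(C3), there is a constant $c_0\in(0,1)$ such that the following hold.
\begin{itemize}
\item[(i)] Let $A$ minimize $\ell(\cdot,\Theta)$. If $\Theta=I$, then $\|\Delta\|_F\le C\lambda\sqrt s$. If $\|H\|_F\le1/(2\theta)$, then $\|\Delta\|_F\le C(\lambda\sqrt s+\eta\|H\|_F)$.
\item[(ii)] Let $\Theta$ minimize $\ell(A,\cdot)$, where $\|\Delta\|_F\le c_0$. Then $\|H\|_F\le C(\sqrt\delta+\|\Delta\|_F)\le1/(2\theta)$.
\end{itemize}
\end{lemma}

\begin{proof}
For (i), the inequality $\ell(A,\Theta)\le\ell(A_0,\Theta)$, with \eqref{pen} and $\mu\le\|\Delta\|_F^2$, gives
\[
c\|\Delta\|_F^2\le\tr(\Theta\Delta\hat\Sigma\Delta')\le2\langle\Theta W,\Delta\rangle-\lambda_1\|\Delta\|_1+2\lambda_1\sqrt s\|\Delta\|_F .
\]
By Lemma \ref{event}, $2\langle\Theta W,\Delta\rangle$ is at most $\lambda_1\|\Delta\|_1$ when $\Theta=I$. In general it is at most $\lambda_1\|\Delta\|_1+C\eta\|H\|_F\|\Delta\|_F$. This proves (i).

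For (ii), the inequality $\ell(A,\Theta)\le\ell(A,\Theta_0)$, with \eqref{sandwich} and \eqref{Vbound}, gives $\cK_0\le C(\sqrt\delta+\|\Delta\|_F)\|H\|_F$. Insert Lemma \ref{loss}(ii). For small $c_0$ we obtain $\cK_0\le C(\sqrt\delta+\|\Delta\|_F)^2$, and a second use of Lemma \ref{loss}(ii) gives the claim.
\end{proof}

In the examples we study the last group, where $\|A_0\|\le2\gamma\le1$. The last block row of $\hat\Omega$ is $(-\Theta A,\Theta)$, and $\Theta\Delta=(\Theta A-\Theta_0A_0)-HA_0$. Therefore
\begin{equation}\label{lastrow}
\|H\|_F\le\|\hat\Omega-\Omega_0\|_F,\qquad \|\Theta\Delta\|_F\le2\|\hat\Omega-\Omega_0\|_F .
\end{equation}

\begin{proof}[\bf Proof of Theorem \ref{alltuning}]
Conditions (C1) and (C2) follow from Section 2.2, and attainment of the minimum was shown after \eqref{sandwich}. In this proof the constants depend only on $\theta$. Note that $b\lambda\to0$.

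We need one more event. Put $u=\frac14\sqrt{\log n/n}$, and select one row of $\Theta_0W$ from each of the $b^2$ diagonal $2\times2$ blocks of $\Theta_0$. Condition on a value of $Z$ with all $\hat\Sigma_{kk}\ge1/2$. The selected rows are then independent, and their entries are centered normal with variances $\hat\Sigma_{kk}/n$. Each entry exceeds $u$ in absolute value with probability at least
\[
\Pr\{|\mathcal N(0,1)|>\sqrt{(\log n)/8}\}\ge n^{-1/15}.
\]
The number of such entries has mean at least $b^4n^{-1/15}$. It is a sum of independent variables in $[0,b^2]$, so its variance is at most $b^2$ times its mean. Since $b^4\ge n^{4/3}$, Chebyshev's inequality shows that this number is at least $n^{5/4}$ with probability tending to one. We work on this event as well.

Suppose that, for some $\lambda_1,\lambda_2\ge0$, a global minimizer has $\|\hat\Omega-\Omega_0\|_F\le\gamma/2$. Let $(A,\Theta)$ be its component for the second group. By \eqref{lastrow},
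\[
\|H\|_F\le\gamma/2,\qquad \tfrac14I\preceq\Theta\preceq2I,\qquad \|\Delta\|_F\le2,\qquad \|\Theta^{-1}-\Theta_0^{-1}\|_F\le C .
\]

\emph{Step 1: $\lambda_1>u$.} By \eqref{kkt}, $\Theta_0W-\lambda_1G/2=\Theta\Delta\hat\Sigma-HW$. The right side has Frobenius norm at most $C$. If $\lambda_1\le u$, the left side has squared Frobenius norm at least $n^{5/4}u^2/4$, which diverges.

\emph{Step 2: $\lambda_2\le C/b$.} By \eqref{kkt},
\[
\lambda_2\Gamma+V=(\Theta^{-1}-\Theta_0^{-1})-\{S(A)-S(A_0)\},
\]
and by \eqref{sandwich} this has Frobenius norm at most $C$. At the $2b^2$ off-diagonal positions where $\Theta_0$ equals $\gamma$, the entry of $\Theta$ is positive and the entry of $\Gamma$ is one. Hence $\lambda_2\le C_0\lambda+C/b\le C/b$.

\emph{Step 3: a better point.} Let $\cI$ index the first $a$ variables of the group and $\cJ$ the others. Obtain $\tilde A$ from $A$ by adding $\gamma b^{-1/2}J$ to the upper left $a\times b$ block. Write $S=S(A)$ and $\tilde S=S(\tilde A)_{\cI\cI}$, and put $\tilde\Theta=\diag(\tilde S^{-1},\Theta_{\cJ\cJ})$. Note that $S(\tilde A)_{\cJ\cJ}=S_{\cJ\cJ}$.

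Fischer's inequality gives $|\Theta|\le|\Theta_{\cI\cI}||\Theta_{\cJ\cJ}|$. Also
$-\log|\Theta_{\cI\cI}|+\tr(\Theta_{\cI\cI}S_{\cI\cI})\ge\log|S_{\cI\cI}|+a$.
By \eqref{kkt}, the cross terms in $\ell(A,\Theta)$ equal
\[
2\langle\Theta_{\cI\cJ},S_{\cI\cJ}\rangle+2\lambda_2\|\Theta_{\cI\cJ}\|_1=2\langle\Theta_{\cI\cJ},(\Theta^{-1})_{\cI\cJ}\rangle\ge-C,
\]
because the last two matrices are blocks of $H$ and of $\Theta^{-1}-\Theta_0^{-1}$. Global optimality now gives
\begin{equation}\label{swap}
0\le\ell(\tilde A,\tilde\Theta)-\ell(A,\Theta)\le\log\frac{|\tilde S|}{|S_{\cI\cI}|}+\lambda_2\|\tilde S^{-1}\|_1^-+\lambda_1(\|\tilde A\|_1-\|A\|_1)+C .
\end{equation}

By \eqref{sandwich}, both $\tilde S$ and $S_{\cI\cI}$ have eigenvalues in $[c,Cb]$. They define the same quadratic form on the hyperplane orthogonal to the vector of ones. The ratio of their determinants is thus a ratio of two scalar Schur complements, and it is at most $Cb$.

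For the same reason $\tilde S-S_{\cI\cI}$ has rank at most two. So does $\tilde S^{-1}-S_{\cI\cI}^{-1}$, whose Frobenius norm is therefore at most $C$. Moreover $\|S_{\cI\cI}-I\|_F\le C_0\lambda a+C\le C$. It follows that $\|\tilde S^{-1}-I\|_F\le C$, and Step 2 gives $\lambda_2\|\tilde S^{-1}\|_1^-\le C\lambda_2a\le C$.

Finally, $\tilde A$ and $A$ differ in only $ab$ entries, so \eqref{B} gives
\[
\|\tilde A\|_1-\|A\|_1\le-\gamma a\sqrt b/3+2b\|\Delta\|_F\le-\gamma b^{3/2}/4 .
\]
By Step 1 and the choice of $b$, we have $\lambda_1\gamma b^{3/2}/4\ge\log n$. So \eqref{swap} implies $\log n\le\log b+C$. This is false for large $n$, and the required size of $n$ does not depend on $\lambda_1$ or $\lambda_2$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{upper}]
To prove accuracy it suffices to show, for every group, that
\begin{equation}\label{goal}
\|\Delta\|_F^2+\|H\|_F^2\le C(s\lambda^2+\delta).
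\end{equation}
Indeed, summing over the groups bounds the errors of the two factors. Since $T_0$ and $D_0^{-1}$ have bounded spectral norms and $\eta\to0$, expanding $\hat T'\hat D^{-1}\hat T$ gives $\|\hat\Omega-\Omega_0\|_F\le C\eta$. Then (C1) gives $\KL(\hat\Omega)\le C\eta^2$.

\emph{Part (a).} Let $C_2$ be a common constant for Lemma \ref{local}, and put $e_j=\lambda\sqrt s+\sqrt\delta=o(1)$. The first update has $\|\Delta\|_F\le2C_2e_j$. Whenever this bound holds, the next update of $\Theta$ has $\|H\|_F\le C_2(1+2C_2)e_j$. The following update of $A$ then has $\|\Delta\|_F\le C_2e_j+C\eta e_j\le2C_2e_j$. Induction gives \eqref{goal}.

\emph{Part (b).} For a global minimizer put $x=\cK+\lambda\|\Delta\|_1$. Lemma \ref{basic} gives
\begin{equation}\label{xineq}
x\le C\lambda\sqrt{s\mu}+C\delta .
\end{equation}
Write $\Lambda_t=\log(1+t^2)$. By Lemma \ref{loss}, $\rho_t\le Cx/\Lambda_t$, and clearly $\|\Delta\|_1\le x/\lambda$. So \eqref{key2} gives
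\[
\lambda\sqrt{s\mu}\le C\sqrt{sx}\,\{\lambda t\Lambda_t^{-1/2}+\lambda^{2/3}\Lambda_t^{-1/6}\}.
\]
Solving \eqref{xineq} for $x$, we obtain for every $t>0$
\begin{equation}\label{xt}
x\le C\{s\lambda^2t^2/\Lambda_t+s\lambda^{4/3}\Lambda_t^{-1/3}+\delta\}.
\end{equation}
Take $t^2=\lambda^{-2/3}$ and sum over the groups.

\emph{Part (c).} If $s=0$, then \eqref{xineq} gives $\cK\le C\delta$. Let $s\ge1$, so that $a_j\ge1$, and put $\Lambda=\log(1+a_j)$. If $a_j=q$, use $\mu\le\|A_0\|_F^2\le\theta^2q$ in \eqref{xineq} to get $x\le C\sqrt{c_1}\Lambda+o(1)$. If $a_j=\sqrt s$, use \eqref{xt} with $t^2=a_j$. Since $s\lambda^{4/3}=(\lambda^2sa_j)^{2/3}$, this gives $x\le C(c_1+c_1^{2/3})\Lambda+o(1)$. For small $c_1$ we have $\cK\le\Lambda/2$ in both cases.

By Lemma \ref{loss}(i), $\mu\le\|\Delta\|_F^2\le\theta^2\cK e^{\cK}$. Hence \eqref{xineq} implies
\begin{equation}\label{boot}
\cK\le Cs\lambda^2e^{\cK}+C\delta .
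\end{equation}
Now $s\lambda^2e^{\cK}\le c_1\Lambda^2\sqrt{1+a_j}/a_j\le Cc_1$, so $\cK\le1$ for small $c_1$. A second use of \eqref{boot} gives $\cK\le C(s\lambda^2+\delta)$. Lemma \ref{loss} converts this into \eqref{goal}.

\emph{Part (d).} For $j=1$, Lemma \ref{local}(ii) gives \eqref{goal}. Let $j\ge2$, and let $(A,\Theta)$ be stationary. We have $\|\lambda_2\Gamma\|_F+\|V\|_F\le C\lambda q=o(1)$. By \eqref{kkt} and \eqref{sandwich},
\[
c(I+\Delta\Delta')^{-1}\preceq\Theta\preceq C(I+\Delta\Delta')^{-1}.
\]
It follows that $\|H\|\le C$, $\|\Theta\Delta\|\le C$ and $\tr(\Theta\Delta\hat\Sigma\Delta')\ge c\rho_1$. In particular $\|\Theta\Delta Q\|_*\le C\rho_1$.

To bound $\|H\|_F$, write $\Theta^{-1}-\Theta_0^{-1}=R_1+R_2$ with
\[
R_1=V+\lambda_2\Gamma+S(A_0+\Pi(\Delta))-S(A_0),\qquad R_2=S(A)-S(A_0+\Pi(\Delta)).
\]
By \eqref{sandwich}, $\|R_1\|_F^2\le C(1+\rho_1)$. The two residual matrices in $R_2$ differ by $Z(\Delta Q)'$, so $R_2$ has rank at most $2\rho_1$. Thus $H=-\Theta(R_1+R_2)\Theta_0$ is within $C\sqrt{1+\rho_1}$ in Frobenius norm of a matrix of rank at most $2\rho_1$. Together with $\|H\|\le C$, this gives $\|H\|_F^2\le C(1+\rho_1)$. Hence $\|H\Pi(\Delta)\|_*\le C(1+\rho_1)$.

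Take the inner product of the first equation in \eqref{kkt} with $\Delta$, and use $\langle G,\Delta\rangle\ge\|A\|_1-\|A_0\|_1$. By \eqref{pen} and \eqref{Wbound}, the quantity $y=\rho_1+\lambda\|\Delta\|_1$ satisfies
\[
y\le C\lambda\sqrt{s\mu}+C\eta .
\]
If $a_j=q$, the bound $\mu\le\theta^2q$ gives $y\le C\sqrt{c_1}+o(1)$. If $a_j=\sqrt s$, then \eqref{key2} with $t=1$ gives $y\le Cs\lambda^{4/3}+o(1)\le Cc_1^{2/3}+o(1)$. For small $c_1$ we conclude that $\rho_1\le c_0^2<1$, and therefore $\|\Delta\|_F^2=\rho_1\le c_0^2$. Both parts of Lemma \ref{local} now apply to $(A,\Theta)$, and together they give \eqref{goal}.
\end{proof}

For the constrained minimizers of Section 4, the truth is feasible, so \eqref{xineq} still holds. Since $\|\Delta\|\le2R$, Lemma \ref{loss}(i) gives $\mu\le\|\Delta\|_F^2\le4R^2\rho_1\le CR^2\cK$. Then $\cK\le C(R^2s\lambda^2+\delta)$, and \eqref{goal} follows with a constant depending on $R$.

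\begin{proof}[\bf Proof of Theorem \ref{lower}]
We study the last group, where $\Sigma=I$, $\Theta_0=I$ and $s=rab$. In both parts $\lambda^2a^2b$ is bounded below, while $\lambda^2ab\to0$ by (C2). So $a$ and $b$ tend to infinity. Put
\[
t=\gamma\sqrt a,\qquad g=\gamma\lambda_1a\sqrt b .
\]
We may assume $t\ge16$, and $g$ exceeds any given constant when $C_1$ is large.

Let $\Delta^\sharp$ be $\gamma b^{-1/2}I_r\otimes J$, padded with zeros. Then $\Delta^\sharp(\Delta^\sharp)'=t^2P$, where $P$ is a projection of rank $r$ with $\|P\|_1=ra$. Put
\[
A^\sharp=A_0+\Delta^\sharp,\qquad \Theta^\sharp=(I+t^2P)^{-1}=I-\frac{t^2}{1+t^2}P .
\]
At this point $\cK=r\log(1+t^2)$ and $\|\Theta^\sharp\|_1^-\le ra$. By \eqref{B}, the first penalty changes by $-rg/3$. The matrices $(\Delta^\sharp)'\Theta^\sharp\Delta^\sharp$, $\Theta^\sharp-I$ and $\Theta^\sharp\Delta^\sharp$ have nuclear norms at most $r$. So the three random terms in \eqref{expand} total at most $C\eta r$. Since $\lambda_2a=o(g)$,
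\begin{equation}\label{sharp}
\ell(A^\sharp,\Theta^\sharp)-\ell(A_0,\Theta_0)\le r\{\log(1+t^2)-g/4\}.
\end{equation}

Next we bound the Frobenius loss of any point from below. Let $u_i$ be the left singular vectors of $\Delta$. Since $\Theta-H=I$, we have $\|\Theta u_i\|^2+\|Hu_i\|^2\ge1/2$. Also $\|\Theta\Delta\|_F^2=\sum_i\varphi_i^2(\Delta)\|\Theta u_i\|^2$. Hence $\|\Theta\Delta\|_F^2+\|H\|_F^2\ge\rho_1/2$, and \eqref{lastrow} gives
\begin{equation}\label{frob}
\|\hat\Omega-\Omega_0\|_F^2\ge\rho_1/10 .
\end{equation}

\emph{Part (a).} For large $C_1$ we have $g\ge20\log(1+a)$, so the right side of \eqref{sharp} is at most $-rg/5$. The terms involving $\cK$ in Lemma \ref{basic} total at least $-C\delta=o(1)$. Thus every global minimizer satisfies
\[
\tfrac12\lambda_1\|\Delta\|_1-2\lambda_1\sqrt{rab\mu}\le-rg/6 .
\]
This gives $t\sqrt r\le12\sqrt\mu$ and $\|\Delta\|_1\le4\sqrt{rab\mu}$. The first inequality already shows that $\|\hat T-T_0\|_F^2\ge\mu\ge cra$.

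Apply Lemma \ref{key} with $\alpha=\sqrt2\gamma$ and $\beta=2\gamma\sqrt{a/b}$. We have $\alpha\beta\|\Delta\|_1\le12t^2\sqrt{r\mu}\le144t\mu$, and therefore
\[
\rho_t\ge\mu/(145t)^2\ge cr .
\]
Lemma \ref{loss}(i) gives $\KL(\hat\Omega)\ge\cK\ge cr\log(1+a)$. Since $\rho_1\ge\rho_t$, \eqref{frob} gives the remaining claim.

\emph{Part (b).} As $p\le2ab$, we have $\eta\le\lambda\sqrt{3ab}\le Cg/\sqrt a$. Hence $\eta\log(1+t^2)=o(g)$. Consider any point with $\|\Delta\|_F=t/16$. There $2\lambda_1\sqrt{s\mu}\le g/8$, and Lemma \ref{loss}(i) gives $\cK\ge\log(1+t^2)-\log(256\theta^2)$. Using $\sqrt{\delta\cK}\le\eta(1+\cK)$ in Lemma \ref{basic}, we get
\[
\ell(A,\Theta)-\ell(A_0,\Theta_0)\ge\log(1+t^2)-C-g/8-o(g).
\]
For large $C_1$ this exceeds the right side of \eqref{sharp}.

The set $\{\|\Delta\|_F\ge t/16\}$ contains $(A^\sharp,\Theta^\sharp)$. Since the sublevel sets are compact, $\ell$ attains its minimum over this set. By the last display the minimizer is not on the boundary, so it is a local minimizer of $\ell$. Combine it with global minimizers for the other groups. It has $\|\Delta\|_F^2\ge t^2/256\ge1$, hence $\rho_1\ge1$, and \eqref{frob} completes the proof.
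\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
Here $\lambda^2\asymp\log n/n$ and $\log(1/\lambda)\asymp\log n$. Put $b_n=(n\log n)^{1/3}$.

For (a), let $1\le s_{T_j}\le cb_n^2$ with $c\le1$. Then $1\le a_j\le b_n$, so $a_j/\log^2(1+a_j)\le Cb_n/\log^2n$. Hence $\lambda^2s_{T_j}a_j/\log^2(1+a_j)\le Cc$, and Theorem \ref{upper}(c) applies for small $c$.

The upper bound in (b) follows from Theorem \ref{upper}(b). For the lower bounds, let $b$ be the smallest power of three with $a=b-1\ge C_3b_n$. Choose $C_3\ge1$ so large that $\lambda^2a^2b\ge C_1\log^2(1+a)$. Take $r=\lfloor s/(ab)\rfloor$, which is at least one and of order $s/b_n^2$. Then $ra\le rb\le s/b_n$, so the model $\mathcal M(a,b,r)$ fits the partition and has $s_T\le s$. Theorem \ref{lower}(a) gives the three bounds.
\end{proof}

\end{document}
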